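\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{url}

\newcommand{\naf}{\mathop{\mathtt{not}}}
\newcommand{\ground}{\mathsf{Ground}}
\newcommand{\atom}{\mathit{atom}}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\bott}{\mathit{bot}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On the Compactness of Finitely Recursive Programs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A disjunctive logic program over a countable language is \emph{finitely
recursive} if every ground atom depends on only finitely many ground atoms.
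Baselice, Bonatti and Criscuolo proved that such a program has a stable model
as soon as all of its finite downward closed ground subprograms have one. We
give a short proof of this theorem from the definition of a stable model.
It needs neither the splitting theorem, nor the theory of module sequences,
nor a chain of partial models that extend one another. We show instead that
if the ground instantiation of a finitely recursive program is the union of
an increasing sequence of consistent subprograms, and a stable model of each
is chosen arbitrarily, then every limit point of the chosen models is a
stable model of the program. The same limit statement holds if we assume
only that every atom occurs in finitely many rule heads and reaches finitely
many atoms through positive edges of the dependency graph.
\end{abstract}

\section{Introduction}

Function symbols allow answer set programs to describe infinite domains.
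Under the stable model semantics \citep{GL88,GL91} this has a price: a
program may be inconsistent for reasons that no finite part of its ground
instantiation reveals. \citet{Bon04} showed that this cannot happen to
normal \emph{finitary} programs. These are finitely recursive, and only
finitely many of their atoms lie on cycles with an odd number of negations.

Baselice, Bonatti and Criscuolo removed the condition on cycles, first for
normal programs \citeyearpar{BBC07} and then for disjunctive ones
\citeyearpar{BBC09}. The main result of the latter paper says that a
finitely recursive program is consistent if all members of one of its
\emph{module sequences} are (their Theorem~4.1). In its compactness form, it
says that an inconsistent finitely recursive program has a finite
\emph{unstable kernel} (their Theorem~4.5). Their proof develops the theory
of module sequences on top of the splitting theorem of \citet{LT94}. It then
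separates ``good'' partial models from ``bad'' ones in order to build a
chain in which each model extends the previous one, and applies a module
sequence theorem to the union of the chain.

In this paper we show that no chain is needed. Choose any stable model of
each approximation of the program, with no relation between the choices, and
let $M$ be a limit point of these models. If $M$ were not minimal for its
reduct, some atoms of a finite splitting set could be deleted from it. The
same atoms could then be deleted from an approximating model that agrees
with $M$ on that set, which is impossible. Written out, this takes one lemma
and one theorem, and uses no outside result beyond the pigeonhole principle.
The statement obtained is also more general, since the approximations need
not be finite or downward closed.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:limits}
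contains the argument just described. The theorems of \citet{BBC09} on
consistency and compactness are read off in Section~\ref{sec:compact}, and
those on semidecidability in Section~\ref{sec:reasoning}.
Section~\ref{sec:other} weakens the hypothesis of the limit theorem and
discusses earlier work. Section~\ref{sec:concl} sums up.

\section{Preliminaries}\label{sec:prelim}

Throughout, $P$ is a disjunctive program over a countable language, and
``atom'' means ground atom unless stated otherwise. A rule $r$ of the ground
instantiation $\ground(P)$ is identified with three finite sets of atoms:
its head $\head(r)\neq\emptyset$, its positive body $\body^+(r)$, and its
negative body $\body^-(r)$. Their union is $\atom(r)$, and $\atom(Q)$ is the
set of atoms occurring in a set $Q$ of ground rules. Two sets of atoms
\emph{agree on} $U$ if they have the same intersection with $U$.

For a set $Q$ of ground rules and a set $M$ of atoms, the \emph{reduct}
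$Q^M$ consists of the rules $\head(r)\leftarrow\body^+(r)$ such that
$r\in Q$ and $\body^-(r)\cap M=\emptyset$. A set $N$ \emph{satisfies} such a
rule if $\body^+(r)\subseteq N$ implies $\head(r)\cap N\neq\emptyset$, and it
is a \emph{model} of $Q^M$ if it satisfies all of them. The set $M$ is a
\emph{stable model} of $Q$ if it is an inclusion-minimal model of $Q^M$, and
$Q$ is \emph{consistent} if it has a stable model. These notions apply to $P$
through $\ground(P)$.

The \emph{dependency graph} of $P$ has an edge from each head atom of a rule
$r\in\ground(P)$ to each atom of $r$. The edges into $\body^+(r)$ are called
\emph{positive}. An atom \emph{depends} on itself and on all atoms reachable
from it.

\begin{definition}[\citealp{BBC09}]
$P$ is \emph{finitely recursive} if, for every atom, the set of atoms on
which it depends is finite.
\end{definition}

\begin{definition}[\citealp{LT94}]
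For a set $U$ of atoms, let
\[
  \bott_U(P)=\{\,r\in\ground(P)\mid \head(r)\cap U\neq\emptyset\,\}.
\]
If all atoms of these rules belong to $U$, then $U$ is a \emph{splitting set}
of $P$, and $\bott_U(P)$ is its \emph{bottom}.
\end{definition}

Thus a splitting set is a set that no edge of the dependency graph leaves,
and $P$ is finitely recursive exactly when every atom lies in a finite
splitting set.

\section{Limits of stable models}\label{sec:limits}

We begin with the only property of stable models that will be needed. It
holds for all programs.

\begin{lemma}[Deletion]\label{lem:del}
Let $U$ be a splitting set of $P$, and let $L$ be a stable model of some
$Q\subseteq\ground(P)$. If $N\subseteq L\cap U$ is a model of
$\bott_U(P)^L$, then $N=L\cap U$.
\end{lemma}

\begin{proof}
Let $N'=N\cup(L\setminus U)\subseteq L$, and consider a rule of $Q^L$. If its
head meets $U$, then it belongs to $\bott_U(P)^L$ and all its atoms lie in
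$U$, where $N'$ agrees with $N$. So $N'$ satisfies it. If its head misses $U$
and its body is contained in $N'$, then $L$ contains the body and hence a
head atom, and this atom lies in $L\setminus U\subseteq N'$. Thus $N'$ is a
model of $Q^L$. By minimality $N'=L$, that is, $N=L\cap U$.
\end{proof}

\begin{definition}
An \emph{exhaustion} of $P$ is a sequence $P_1\subseteq P_2\subseteq\cdots$
of sets of rules with union $\ground(P)$. A set $M$ of atoms is a
\emph{limit point} of a sequence $M_1,M_2,\ldots$ if, for every finite set
$U$ of atoms, infinitely many terms of the sequence agree with $M$ on $U$.
\end{definition}

\begin{theorem}[Limit theorem]\label{thm:limit}
Let $P$ be finitely recursive, let $P_1,P_2,\ldots$ be an exhaustion of $P$,
and let $M_n$ be any stable model of $P_n$, for each $n$. Then
$M_1,M_2,\ldots$ has a limit point, and every limit point $M$ is a stable
model of $P$.
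\end{theorem}

\begin{proof}
\emph{A limit point exists.} List the atoms as $A_1,A_2,\ldots$. Infinitely
many $M_n$ give $A_1$ the same truth value; infinitely many of those give
$A_2$ the same truth value; and so on. The values chosen in this way define a
limit point.

\emph{$M$ is a model of $P^M$.} Given $r\in\ground(P)$, pick $n$ such that
$r\in P_n$ and $M_n$ agrees with $M$ on $\atom(r)$. Since $M_n$ is a model of
$\{r\}^{M_n}$, the set $M$ is a model of $\{r\}^M$.

\emph{$M$ is minimal.} Let $N\subseteq M$ be a model of $P^M$, and let
$A\in M$. Pick a finite splitting set $U$ containing $A$, and an $n$ with
$M_n\cap U=M\cap U$. The rules of $\bott_U(P)$ mention only atoms of $U$, so
$N\cap U$ is a model of $\bott_U(P)^M=\bott_U(P)^{M_n}$.
Lemma~\ref{lem:del}, with $Q=P_n$ and $L=M_n$, gives $N\cap U=M_n\cap U$.
Hence $A\in N$, and so $N=M$.
\end{proof}

The lemma also yields the easy converse direction, which is the familiar
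restriction property of \citet{LT94}.

\begin{corollary}\label{cor:restrict}
If $L$ is a stable model of $P$ and $U$ is a splitting set of $P$, then
$L\cap U$ is a stable model of $\bott_U(P)$.
\end{corollary}

\begin{proof}
The rules of $\bott_U(P)$ mention only atoms of $U$, so $L\cap U$ is a model
of $\bott_U(P)^L=\bott_U(P)^{L\cap U}$. It is minimal by
Lemma~\ref{lem:del} with $Q=\ground(P)$.
\end{proof}

\section{Compactness of disjunctive finitely recursive programs}
\label{sec:compact}

It remains to translate Theorem~\ref{thm:limit} into the terminology of
\citet{BBC09}.

Given an enumeration $p_1,p_2,\ldots$ of the head atoms of $\ground(P)$, let
$W_n$ be the splitting set of all atoms on which one of $p_1,\ldots,p_n$
depends. The bottoms $\bott_{W_n}(P)$ form the \emph{module sequence} induced
by the enumeration. A \emph{smooth splitting sequence of length $\omega$} is
an increasing sequence of finite splitting sets with union
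$\atom(\ground(P))$. In both cases the bottoms form an exhaustion, because
every rule has a head atom.

\begin{theorem}[\citealp{BBC09}, Theorem~4.1 and Corollary~4.2]
\label{thm:modules}
Let $P_1,P_2,\ldots$ be either a module sequence of a finitely recursive
program $P$, or the bottoms of a smooth splitting sequence of length $\omega$
for a program $P$. Then $P$ is consistent if and only if every $P_n$ is.
\end{theorem}

\begin{proof}
In the second case $P$ is finitely recursive too: the atoms of $\ground(P)$
lie in finite splitting sets, and the other atoms depend only on themselves.
Now ``if'' is Theorem~\ref{thm:limit}, and ``only if'' is
Corollary~\ref{cor:restrict}.
\end{proof}

A set $K\subseteq\ground(P)$ is \emph{downward closed} if it contains every
rule of $\ground(P)$ whose head meets $\atom(K)$. Every bottom is downward
closed. Conversely, a downward closed $K$ is the bottom of the splitting set
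$\atom(K)$. An \emph{unstable kernel} is a downward closed set that has no
stable model.

\begin{theorem}[Compactness; \citealp{BBC09}, Theorem~4.5]\label{thm:compact}
For a finitely recursive disjunctive program, inconsistency is equivalent to
the existence of a finite unstable kernel.
\end{theorem}

\begin{proof}
An unstable kernel is an inconsistent bottom, so it makes the program
inconsistent by Corollary~\ref{cor:restrict}. Conversely, an inconsistent
program has an inconsistent module $\bott_{W_n}(P)$ by
Theorem~\ref{thm:limit}. This module is downward closed, and it is finite
because $W_n$ is finite.
\end{proof}

\section{Reasoning with finite bottoms}\label{sec:reasoning}

A ground formula $F$ is a \emph{skeptical consequence} of a program if it
holds in all its stable models. In Theorem~\ref{thm:limit} we are free to
choose the models $M_n$, so we may choose them all to falsify $F$.

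\begin{theorem}\label{thm:skeptical}
Let $P$ be finitely recursive and let $F$ be a ground formula. Let
$U_1\subseteq U_2\subseteq\cdots$ be splitting sets that contain the atoms of
$F$ and whose bottoms form an exhaustion of $P$. Then $F$ is a skeptical
consequence of $P$ if and only if it is a skeptical consequence of some
$\bott_{U_n}(P)$.
\end{theorem}

\begin{proof}
If a stable model $L$ of $P$ falsifies $F$, then so does the stable model
$L\cap U_n$ of $\bott_{U_n}(P)$, for every $n$
(Corollary~\ref{cor:restrict}). Conversely, suppose that every
$\bott_{U_n}(P)$ has a stable model $M_n$ falsifying $F$. A limit point of
these models is a stable model of $P$. It agrees with some $M_n$ on the atoms
of $F$, so it falsifies $F$.
\end{proof}

If the atoms of $F$ occur in $\ground(P)$, we may take for the $U_n$ a tail of
the sequence $\atom(P_1),\atom(P_2),\ldots$, where $P_1,P_2,\ldots$ is a
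module sequence. This gives Theorem~5.2 of \citet{BBC09}. Their
semidecidability results follow as well.

\begin{corollary}
For finitely recursive programs given by finitely many (possibly nonground)
rules, inconsistency and skeptical consequence of ground formulas are
semidecidable.
\end{corollary}

\begin{proof}
If the Herbrand universe is finite, then so is $\ground(P)$, and both problems
are decidable. Otherwise each head atom of a rule of $P$ contains all
variables of the rule, or else its instances would have infinitely many
outgoing edges (cf.\ \citealp{AFL10}, Section~3.2). So the ground rules with a
given head atom can be computed by matching.

Fix an effective list of all atoms. Let $U_n$ consist of the atoms reachable
from the first $n$ atoms of the list or from the atoms of $F$. A terminating
graph search computes $U_n$ and $\bott_{U_n}(P)$. By
Theorem~\ref{thm:skeptical}, it suffices to test these finite bottoms one
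after another. Inconsistency is the case where $F$ is a contradiction.
\end{proof}

\section{Weaker hypotheses and other approaches}\label{sec:other}

Nothing in this section is needed for the results above. We first show that
the limit argument applies to programs that may have no nonempty finite
splitting set.

\begin{theorem}\label{thm:weak}
Theorem~\ref{thm:limit} remains true if finite recursion is replaced by the
following two conditions on every atom $A$:
\begin{enumerate}
\item[(a)] $A$ occurs in the heads of finitely many rules of $\ground(P)$;
\item[(b)] finitely many atoms are reachable from $A$ using positive edges
  only.
\end{enumerate}
\end{theorem}

\begin{proof}
Finite recursion was used only for minimality. Let $N\subseteq M$ be a model
of $P^M$, and let $A\in M$. Let $V$ consist of $A$ and the atoms reachable
from it by positive edges, and let $R$ be the set of ground rules whose head
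meets $V$. Both sets are finite. Pick $n$ such that $M_n$ agrees with $M$ on
$V\cup\atom(R)$, and put
\[
  N'=(N\cap V)\cup(M_n\setminus V)\subseteq M_n .
\]
Consider $r\in P_n$ with $\body^-(r)\cap M_n=\emptyset$ and
$\body^+(r)\subseteq N'$. If $r\notin R$, then $M_n$ contains a head atom of
$r$, which is outside $V$ and hence in $N'$. If $r\in R$, then
$\body^+(r)\subseteq N'\cap V\subseteq N$ and $\body^-(r)\cap M=\emptyset$.
So $N$ contains a head atom $B$ of $r$. As $B\in M\cap\atom(R)$, also
$B\in M_n$, and therefore $B\in N'$ whether or not $B\in V$. Thus $N'$ is a
model of $P_n^{M_n}$, so $N'=M_n$ and $A\in M_n\cap V\subseteq N$.
\end{proof}

\begin{example}
The program $\{\,q_i\leftarrow\naf q_{i+1}\mid i\geq0\,\}$ satisfies (a) and
(b), although every $q_i$ depends on infinitely many atoms. Its first $n$
rules have the single stable model $M_n=\{\,q_i\mid i<n,\ n-i\text{ odd}\,\}$.
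Consecutive models are disjoint, so they do not form a chain. Their two limit
points, $\{q_0,q_2,\ldots\}$ and $\{q_1,q_3,\ldots\}$, are the stable models
of the program.
\end{example}

Known examples show that neither condition can be dropped. The program of
\citet{Fag94}, with rules $q_i\leftarrow q_{i+1}$ and
$q_i\leftarrow\naf q_{i+1}$ for $i\geq0$, satisfies (a). The rules with $i<n$
have the stable model $\{q_0,\ldots,q_{n-1}\}$. Yet the program is
inconsistent: a stable model would contain every $q_i$, and the empty set
would then be a model of its reduct.

The program of \citet{MRnote} consists of $a\leftarrow\naf a,\naf b$, the
rules $b\leftarrow\naf c_i$, and the facts $c_i$, for $i\geq0$. It satisfies
(b). Keeping the first rule, the rules for $b$ with $i\leq n+1$, and the facts
with $i\leq n$, we obtain the stable model $\{b,c_0,\ldots,c_n\}$. In the whole
program $b$ cannot be derived, so the first rule causes inconsistency.

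\medskip
We now turn to the origins of the ingredients. The theorems of
Sections~\ref{sec:compact} and~\ref{sec:reasoning} are due to \citet{BBC09},
and theirs is the only published proof that we know for disjunctive programs.
It uses the splitting theorem, the structure and finiteness of module
sequences (their Proposition~3.2 and Theorem~3.4), the module sequence theorem
(their Theorem~3.6), and two claims about good models that amount to K\"onig's
lemma. Our check that $M$ is a minimal model has a counterpart in the proof of
their Theorem~3.6. The saving comes from making this check on a limit point of
unrelated models. One then never has to ask which partial models extend to
later modules, or whether a module has finitely many stable models. Their
chain can still be recovered afterwards, by restricting $M$ with
Corollary~\ref{cor:restrict}.

Both of our tools are standard. The choice of a limit point is the usual proof
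that Cantor space is compact. Deleting atoms from a stable model to contradict
its minimality is the idea behind unfounded sets \citep{LRS97} and behind the
restriction half of the splitting theorem. It is also used for finitely
recursive queries by \citet[Lemma~3.8]{AFL10}. Lemma~\ref{lem:del} is that
idea, stated for an arbitrary subprogram $Q$.

\citet{MR07} asked when a normal program is consistent provided that each of
its finite subprograms is contained in a finite consistent one. They showed
that this fails in general and gave sufficient conditions. Their premise
produces an exhaustion by consistent subprograms, so Theorem~\ref{thm:weak}
gives their property for disjunctive programs satisfying (a) and (b). For
normal programs, (a) and (b) imply the \emph{finite support property}, under
which stable models are the models of a finitary propositional theory of
defining equations (see \citealp{MR09}). The normal case of our results can be
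derived from that characterization, and we claim no novelty for it.

For disjunctive programs one could assemble a similar proof from propositional
compactness and a theorem on loop formulas, such as Theorem~2 of \citet{LM11}.
Either route must first define a translation into classical logic and prove it
correct. Section~\ref{sec:limits} needs no translation.

\section{Conclusions}\label{sec:concl}

Compactness of disjunctive finitely recursive programs follows from a single
observation: if atoms can be deleted from a limit point of stable models, then
they can be deleted from one of those models. This gives the consistency and
compactness theorems of \citet{BBC09} in full (Theorems~\ref{thm:modules}
and~\ref{thm:compact}), together with the finite test for ground skeptical
consequences (Theorem~\ref{thm:skeptical}). We have not revisited their
hardness results or their treatment of skeptical resolution. The limit theorem
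itself holds under the weaker conditions (a) and (b) of
Theorem~\ref{thm:weak}, while our statements about finite unstable kernels and
semidecidability assume finite recursion.

\end{document}
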